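# Optimal bases with subexponential condition numbers in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure that turns an interior solution of a linear programming (LP) problem into an optimal basis often has many bases to choose from. We ask how well conditioned the best of them is. Let $A$ be a rational $m\times n$ matrix of full row rank and bit size $L$, and let $\tilde x$ be any positive real solution of $Ax=b$. We prove that some feasible basis has a simplex tableau whose entries, after scaling by $\tilde x$, are at most
$$n\exp\big(O((m^{5/6}+\ln^5L)\ln^3(m+1))\big)$$
in absolute value. The standard volume argument gives a bound exponential in $m$. As a consequence, if the primal and dual problems are strictly feasible, then some optimal basis preconditions the normal equations, in the limit along the central path, to condition number $\exp(O((n^{5/6}+\ln^5L)\ln^3n))$. These are existence results. We give no efficient algorithm and do not claim that the exponent $5/6$ is best possible.

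## 1 Introduction

Interior-point methods approach the relative interior of the optimal face, so a further step is needed when a basis is wanted. Megiddo [13] showed how to obtain an optimal basis from an exact complementary pair. Andersen and Ye [1] made his procedure applicable at an interior-point iterate by constructing a nearby problem with a known strictly complementary pair. They closed their paper by suggesting that the resulting basis be used to precondition the least-squares problems of the interior-point method.

This suggestion raises a question that comes before any choice of pivot rule. *Among the optimal bases, is there always one that is reasonably conditioned?* For a basis $B$ of $A=(a_1,\dots,a_n)$ and a vector $\tilde x>0$, put
$$\kappa(B,\tilde x)=\max_{i\in B,\ 1\le j\le n}\ |(B^{-1}a_j)_i|\,\tilde x_j/\tilde x_i. \tag{1}$$
This number governs the quality of $B$ as a preconditioner at $\tilde x$. It can vary greatly among feasible bases. For
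$$A=\begin{pmatrix}1&1&1&1\\-1&-t&t&1\end{pmatrix},\qquad \tilde x=(1,1,1,1)^T,\qquad b=A\tilde x,\qquad 0<t<1,$$
the bases $\{1,4\}$ and $\{2,3\}$ are both feasible. The first has $\kappa=1$ and the second has $\kappa>1/(2t)$.

Earlier work bounds related quantities, either by relaxing a requirement or by letting the bound depend on the worst basis.

- If feasibility is dropped, a basis of maximum scaled volume has $\kappa=1$; see Knuth [12]. Schork and Gondzio [17] use such bases as preconditioners and show that they need not become optimal.

- The analysis in [1] uses the largest inverse norm over all bases. The preconditioning bound of Monteiro, O'Neal and Tsuchiya [15] likewise depends on a worst case over bases. Such measures can be exponentially large for natural problems; see Bondar and Vavasis [4].

- If about twice as many columns are allowed, the quantitative Steinitz theorem of Ivanov and Naszódi [9] gives a polynomial bound, improving on Bárány, Katchalski and Pach [3]. Kelner and Spielman [11] obtain polynomial bounds on shadows after perturbing the right-hand side. Neither result supplies a feasible basis of the given problem with small $\kappa$.

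For an exactly feasible basis, the best general bound we know of comes from comparing volumes, and it is exponential in $m$ (Lemma 2.1 and the reduction in Theorem 5.1). Our aim is to improve the order of this exponent. We show that, for rational $A$ of bit size $L$, any real $b$ and any positive solution $\tilde x$, some feasible basis satisfies
$$\kappa(B,\tilde x)\le n\exp\big(O((m^{5/6}+\ln^5L)\ln^3(m+1))\big).$$
The exponent is $O(m^{5/6}\ln^3(m+1))$ whenever $L\le\exp(m^{1/6})$.

The proof has two parts. The first moves $\tilde x$, by subexponential factors, to a point where the scaled null space is almost a direct sum. All summands but one involve few coordinates, and the remaining one has low dimension. The second part examines the vertices selected by a family of cost vectors at that point. A vertex with a small determinant turns out to have a short description, so there are too few such vertices to account for all the cost vectors.

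Several ingredients are borrowed. Volume comparisons for normal cones appear in Bonifas et al. [5], and random cost perturbations are used for crossover by Ge et al. [8]. The leave-one-out sampling in Section 3 follows Clarkson [6], the trade-off between large and small dependencies recalls Karp, Upfal and Wigderson [10], and the exponential shifts are due to Miller, Peng and Xu [14]. The first exchange process in Lemma 4.1 is that of Awerbuch and Kleinberg [2]. Lemma 2.2 is in the spirit of Frank and Tardos [7].

Section 2 collects notation and two elementary lemmas. Section 3 constructs the scaling, and Section 4 counts vertices. Section 5 proves the main theorem and applies it to optimal bases. Section 6 contains final remarks.

## 2 Technical review

We consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{2}$$
The matrix $A$ is rational, has full row rank $m\ge1$, and has bit size at most $L$, where $L\ge\max(n,2)$. The vectors $b$ and $c$ are real. All constants implied by $O(\cdot)$ are absolute.

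The vector of ones is $e$, and $h/x$ denotes componentwise division. We write $\|h\|$ for the Euclidean norm, $|h|_\infty$ for the maximum norm, and $|h|_I=\max_{i\in I}|h_i|$. An empty maximum is zero.

A set $N$ is a *cobasis* of a subspace $K\subseteq R^n$ if $h\mapsto h_N$ is a bijection from $K$ to $R^N$. The cobases of $\ker A$ are the complements of the bases of $A$. If $N$ is the complement of $B$, then
$$|h/\tilde x|_\infty\le\kappa\,|h/\tilde x|_N\ \text{ for all }h\in\ker A\quad\Longrightarrow\quad\kappa(B,\tilde x)\le\kappa \qquad(\kappa\ge1). \tag{3}$$
This follows by taking for $h$ the fundamental circuits of $B$.

From a finite spanning family of vectors or linear forms, one can choose a basis of maximum absolute determinant. We call it a *maximum-volume basis*. By Cramer's rule, every member of the family has coefficients in $[-1,1]$ with respect to it.

**Lemma 2.1** *For every subspace $K\subseteq R^n$, the polyhedron $(e+K)\cap R^n_+$ has a vertex that vanishes on a cobasis $N$ with the following property. For each $G>0$, the inequality $\|h\|\le\exp(G)\|h_N\|$ holds on a subspace of $K$ of codimension at most $2n/G$. In particular, $\|h\|\le\exp(3n)\|h_N\|$ on all of $K$.*

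**Proof:** Let $d=\dim K\ge1$, the case $d=0$ being trivial. Let the columns of $E$ be an orthonormal basis of $K$, and let $\mathcal P$ be the convex hull of the origin and the rows of $E$. By the Cauchy–Binet formula, some $d\times d$ minor of $E$ has absolute value at least $2^{-n/2}$. Hence $\mathrm{vol}\,\mathcal P\ge2^{-n/2}/d!$.

For $\lambda\in\mathcal P$, the problem $\min\{e^Ty:E^Ty=\lambda,\ y\ge0\}$ has value at most 1. Let $N$ be an optimal basis of this problem, with dual solution $\eta$. Then $e-E\eta$ is nonnegative and vanishes on $N$, and $\lambda$ lies in the simplex spanned by the origin and the rows in $N$. At most $2^n$ such simplices cover $\mathcal P$, so one of them has $|\det E_N|\ge2^{-3n/2}\ge\exp(-2n)$. The singular values of $E_N$ are at most 1. Therefore at most $2n/G$ of them are below $\exp(-G)$. □

The next lemma is the only place where rationality of $A$ is used.

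**Lemma 2.2** *For every real $b$, the logarithms of the positive components of all basic solutions of $Ax=b$ lie in $L^{O(1)}$ intervals of unit length.*

**Proof:** Clear the denominators of $A$. Each basic component then has the form $u^Tb/\det B$, where $u$ is a nonzero integer vector, and $|\det B|$ and $|u|_\infty$ are at most $\exp(L^{O(1)})$.

Order these finitely many vectors $u$ by increasing $|u^Tb|$. Mark a vector if it is not in the span of its predecessors. At most $m$ vectors are marked. Given $u$, let $u'$ be the last marked vector not later than $u$. By Cramer's rule, $u$ is a combination of the marked vectors up to $u'$, with coefficients of size at most $\exp(L^{O(1)})$. Thus
$$|u'^Tb|\le|u^Tb|\le\exp(L^{O(1)})\,|u'^Tb|.$$
The logarithms in question therefore lie in at most $m$ intervals of length $L^{O(1)}$. □

We now define the structure that links the two parts of the proof.

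**Definition 2.1** *An $(\ell,\epsilon)$-splitting of a subspace $K\subseteq R^n$ consists of a partition $J_0,J_1,\dots$ of $\{1,\dots,n\}$ and subspaces $K_0,K_1,\dots$ of $K$ such that $|J_a|\le\ell$ for $a\ge1$, and*
$$\|h_{J_a^c}\|\le\epsilon\|h\|\qquad\text{for all }a\ge0\text{ and }h\in K_a. \tag{4}$$
*Its defect is $\dim K-\sum_{a\ge0}\dim K_a$.*

Parts and subspaces may be trivial. By (4), unit vectors from different subspaces have inner product at most $2\epsilon$ in absolute value.

## 3 A scaling that splits the null space

**Theorem 3.1** *Let $K\subseteq V\subseteq R^n$ be subspaces with $e\in V$, where $n$ exceeds an absolute constant. Let $\ell$ be an integer with $6\ln n\le\ell\le\sqrt n$, and let $0<\epsilon\le1/n$. Then there are vectors $\xi>0$ and $x^*\in V$ such that*

1. *$\xi\le x^*\le(n+1)\xi$;*
2. *$\ln(\max_i\xi_i/\min_i\xi_i)=O(\ell^4\ln^3n\,\ln(1/\epsilon))$;*
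3. *$\{h/\xi:h\in K\}$ has an $(\ell,\epsilon)$-splitting with $\dim K_0=O((n/\ell)\ln n)$ and defect at most $n/\ell^2$.*

We first arrange that most coordinates either can be increased while disturbing few others, or are negligible on a subspace of small codimension. This is done in rounds. Put
$$G=100\,\ell^2\ln n\,\ln(1/\epsilon),\qquad\Gamma=\exp(G),\qquad\gamma_r=\Gamma n^{-9r},\qquad r_{\max}=\lceil8\ell\ln n\rceil.$$
Then $\Gamma\ge n^{100}$, and $\gamma_r\ge\Gamma^{1/2}$ for $r\le r_{\max}$.

The *state* after $r$ rounds consists of a positive vector $x\in V$, an index set $I$, and a subspace $W\subseteq V$ such that
$$|h/x|_{I^c}\le\Gamma^{-2}|h/x|_I\qquad\text{for all }h\in W. \tag{5}$$
Initially $x=e$, $I=\{1,\dots,n\}$ and $W=V$.

A *lift* of $a\in I$ is a vector $v\in V$ with
$$0\le v\le\Gamma x,\qquad v_a\ge\gamma_rx_a.$$
For example, $\Gamma x$ is a lift. The *trace* of $v$ is $\{i:v_i>x_i\}$. Let $v^a$ be a lift of $a$ whose trace $S_a$ has the least cardinality, and put $\sigma_a=|S_a|$. For $a\notin I$ put $\sigma_a=0$. We call $a$ *heavy* if $\sigma_a>\ell$.

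### 3.1 One round

A round takes a set $\mathcal A\subseteq I$ as input. All choices within it are made by a fixed rule. In describing and analyzing one round, we scale the coordinates so that $x=e$.

**Algorithm 3.1**

1. *Put $x'=e+\sum_{a\in\mathcal A}v^a$, $\ S=I\cap\bigcup_{a\in\mathcal A}S_a$, and $I'=I\setminus S$.*
2. *Consider on $W$ the forms $h\mapsto n^3h_i/x'_i$ for $i\in S$ and $h\mapsto h_i/x'_i$ for $i\in I'$. Choose a maximum-volume basis among them, and let $U$ be the set of its indices in $S$. Put*
$$W'=\Big\{h\in W:\ h_U=0,\ \sum_{i\in I'}h_i/x'_i=0\Big\}.$$
3. *Apply Lemma 2.1 to the image of $W'$ under $h\mapsto(h/x')_{I'}$. Write the vertex as $(p/x')_{I'}$ with $p\in x'+W'$, and let $N\subseteq I'$ be the cobasis. Let $W''\subseteq W'$ correspond to the subspace given by the lemma for the value $G$.*
4. *Put $n_j=|\{i\in I':p_i>\Gamma^{-4j}x'_i\}|$. Take the least $j\ge1$ with $n_{j+1}\le(1+1/\ell)n_j$, and put $\tau=\Gamma^{-4(j+1)}$.*
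5. *Put $T=\{i\in I':\tau x'_i<p_i\le\tau\Gamma^4x'_i\}$. The new state is*
$$x^+=p+\tau x',\qquad I^+=\{i\in I':p_i\le\tau x'_i\},\qquad W^+=\{h\in W'':h_T=0\}.$$

**Lemma 3.1** *The round is well defined, and the new state satisfies (5). Moreover, $|\ln(x_i^+/x_i)|=O(\ell G\ln n)$ for all $i$, and*
$$\dim W-\dim W^+\le|U|+1+2n/G+|I'\setminus I^+|/\ell. \tag{6}$$

**Proof:** We have $e\le x'\le2n\Gamma e$, and $x'_i\le2n$ for $i\in I'$. By (5), the forms in Step 2 span the dual of $W$. We claim that
$$|h/x'|_{I'^c}\le n^{-2}|h/x'|_{I'}\qquad\text{for all }h\in W'. \tag{7}$$
For indices in $S$, this follows from the maximum-volume property and $h_U=0$. For $i\notin I$, (5) gives $|h_i|/x'_i\le\Gamma^{-2}\cdot2n\Gamma\,|h/x'|_I$, and the bound on $S$ shows that $|h/x'|_I=|h/x'|_{I'}$. This proves (7). In particular, the map in Step 3 is injective.

The numbers $p_i/x'_i$, $i\in I'$, are nonnegative and have average 1. Thus $|(p-x')/x'|_{I'}\le n$, and (7) gives $p_i/x_i'\in[1/2,3/2]$ for $i\notin I'$. If $I'$ is empty, then $j=1$. Otherwise $n_1\ge1$ and $(1+1/\ell)^{j-1}\le n$, so $j\le1+2\ell\ln n$. The bound on $x^+$ now follows from $\tau x'\le x^+\le(n+1)x'$. Also $|T|=n_{j+1}-n_j\le|I'\setminus I^+|/\ell$, which gives (6).

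Finally, let $h\in W^+$. We have $N\subseteq I^+$ and $x^+=\tau x'$ on $N$. By (7) and Step 3,
$$|h/x'|_\infty\le\sqrt n\,\Gamma\,|h/x'|_N=\sqrt n\,\Gamma\tau\,|h/x^+|_N.$$
Every $i\notin I^+\cup T$ has $x_i^+\ge\tau\Gamma^4x'_i$, and $h_T=0$. Since $\sqrt n\,\Gamma^{-3}\le\Gamma^{-2}$, the new state satisfies (5). □

Let $\sigma_a^+$ denote the value of $\sigma_a$ after the round. For $a\in\mathcal A$, let $\sigma_a^-$ denote the value it would have after the round with input $\mathcal A\setminus\{a\}$. Put
$$\mathcal D=\sum_{a\in\mathcal A}(\sigma_a-\sigma_a^-).$$
The next lemma shows that a large loss of dimension in Step 2 forces traces to shrink.

**Lemma 3.2** *We have $\sigma_a^+\le\sigma_a$ for all $a$, and*
$$\sum_{a\in\mathcal A}\sigma_a\le|S|+\mathcal D,\qquad|U|\le\mathcal D+2|\mathcal A|. \tag{8}$$

**Proof:** We begin with a statement valid for any round. Suppose $w\in V$ satisfies $|w|_\infty\le n^7\Gamma$, $\ w_i\ge-n^7$ for $i\in I'$, and $w_a\ge\gamma_r$. Then
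$$\sigma_a^+\le|\{i\in I':w_i>n^7\}|. \tag{9}$$
This is trivial if $a\notin I^+$. Otherwise put $v=(\tau w+n^7x^+)/(2n^7)$. We have $x^+\ge\tau e$, and $x_i^+\ge1/2\ge\tau\Gamma$ for $i\notin I'$. Hence $0\le v\le\Gamma x^+$, and $v_i\le x_i^+$ outside the set in (9). Since $x_a^+\le4n\tau$, we also have $v_a\ge\gamma_rx_a^+/(8n^8)\ge\gamma_{r+1}x_a^+$. So $v$ is a lift, and (9) follows. Taking $w=v^a$ gives $\sigma_a^+\le\sigma_a$.

For $a\in\mathcal A$, put
$$S_a^\circ=(S_a\cap I)\setminus\bigcup_{a'\in\mathcal A\setminus\{a\}}S_{a'},\qquad U_a=U\cap S_a^\circ.$$
In the round with input $\mathcal A\setminus\{a\}$, the role of $I'$ is played by $I'\cup S_a^\circ$. Applying (9) to that round with $w=v^a$ gives $\sigma_a^-\le|S_a^\circ|$. The sets $S_a^\circ$ are disjoint subsets of $S$, so the first inequality in (8) holds.

For $u\in U$, let $h^u\in W$ satisfy $h^u_u=x'_u$ and vanish at the other indices of the basis chosen in Step 2. The maximum-volume property gives
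$$|h^u/x'|_S\le1,\qquad|h^u/x'|_{I'}\le n^3.$$
Consider the vectors $h=\sum_{u\in U_a}c_uh^u$ that satisfy
$$h_a=0,\qquad\sum_{i\in S_a^\circ}h_i/v^a_i=0,\qquad v^a_i+h_i\ge0\quad(i\in S_a^\circ).$$
These conditions imply $|h_i|\le nv_i^a$ on $S_a^\circ$, and hence $|c_u|\le n$. They therefore define a polytope, which contains the origin. Choose a vertex $h$ of it and put $w=v^a+h$. At least $|U_a|-2$ components of $w$ in $S_a^\circ$ are zero.

We have $|h|_S\le2n^3\Gamma$ and $|h|_{I'}\le2n^6$, and (5) then gives $|h|_{I^c}\le1$. Thus $|w|_\infty\le n^7\Gamma$ and $|w|_{I'}\le n^7$. Moreover, $w\ge0$ on $S_a^\circ$ and $w_a\ge\gamma_r$. Applying (9) to the round with input $\mathcal A\setminus\{a\}$ yields
$$\sigma_a^-\le|S_a^\circ|-|U_a|+2.$$
Each element of $U$ lies in $U_a$ or in $S_a\setminus S_a^\circ$ for some $a\in\mathcal A$. Consequently,
$$|U|\le\sum_{a\in\mathcal A}\big(|U_a|+\sigma_a-|S_a^\circ|\big)\le\mathcal D+2|\mathcal A|. \qquad\square$$

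### 3.2 Choosing the rounds

**Lemma 3.3** *Some sequence of at most $r_{\max}$ rounds leads to a state with at most $n/\ell$ heavy indices and $\dim V-\dim W=O((n/\ell)\ln n)$.*

**Proof:** Perform random rounds until at most $n/\ell$ indices are heavy or $r=r_{\max}$. At the start of a round, put $\Psi=\sum_{a\text{ heavy}}\ln\sigma_a$. Include each heavy index $a$ in $\mathcal A$ independently with probability
$$p_a=\frac{n}{\ell\,\Psi\,\sigma_a}.$$
Since $\Psi>n/\ell$, we have $p_a\le1/2$. Since $\ln\sigma_a\le\ln n$,
$$\mathrm E\sum_{a\in\mathcal A}\sigma_a\ge\frac n{\ell\ln n}. \tag{10}$$

Put $f_a(\mathcal A)=\sigma_a-\sigma_a^+\ge0$. By independence,
$$\mathrm E\,\mathcal D=\sum_ap_a\,\mathrm Ef_a(\mathcal A\setminus\{a\})\le2\sum_ap_a\,\mathrm Ef_a(\mathcal A).$$
No index becomes heavy. A heavy index $a$ contributes at least $f_a/\sigma_a$ to the decrease of $\Psi$, whether or not it remains heavy. Hence
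$$\mathrm E\,\mathcal D\le\frac{2n}\ell\,\mathrm E\,\frac{\Psi-\Psi^+}\Psi.$$
Each ratio $(\Psi-\Psi^+)/\Psi$ is at most $\min(1,\ln(\Psi/\Psi^+))$. Also $1\le\Psi\le n\ln n$ at the start of each round. The ratios therefore sum to at most $3\ln n$. So the expected total of $\mathcal D$ over all rounds is at most $6(n/\ell)\ln n\le n$.

The sets $S$ and $I'\setminus I^+$ from all rounds are disjoint. By (8) and (10), the expected number of rounds is at most $2\ell\ln n$. Markov's inequality now gives an outcome with fewer than $r_{\max}$ rounds in which the total of $\mathcal D$ is at most $24(n/\ell)\ln n$. In this outcome, the process stopped because at most $n/\ell$ indices were heavy.

Only heavy indices are sampled, so (8) gives $|\mathcal A|\le(|S|+\mathcal D)/\ell$ and $|U|\le2\mathcal D+2|S|/\ell$. Summing (6), we obtain
$$\dim V-\dim W\le48(n/\ell)\ln n+2n/\ell+r_{\max}(1+2n/G).$$
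This is $O((n/\ell)\ln n)$, because $\ell^2\le\min(n,G)$. □

### 3.3 Separating the blocks

**Proof of Theorem 3.1:** Take the state $(x,I,W)$ of Lemma 3.3. Use the lifts $v^a$ of the indices $a\in I$ that are not heavy, together with $v^0=\Gamma^{1/4}x$. For each of these vectors draw an independent exponential variable $t_a$ of rate $\beta=12\ln n/G$. Put
$$\xi_i=\max_a\exp(t_a)v_i^a,\qquad x^*=\sum_a\exp(t_a)v^a.$$
Let $J_a$ be the set of indices $i$ at which $a$ attains the maximum. Ties have probability zero. Assertion 1 is immediate.

On the subspace $\{h/\xi:h\in K\}$, consider the eigenvalues of the quadratic form $\|g_{J_a}\|^2$ relative to $\|g\|^2$. Let $m_a$ be the number of them in $(\epsilon^2,1-\epsilon^2)$. With $\omega=\ln((1-\epsilon^2)/\epsilon^2)$, we claim that
$$\mathrm E\,m_a\le\beta\omega\,\mathrm E|J_a|. \tag{11}$$

Fix all variables except $t=t_a$. The vector $\xi$ is continuous in $t$, and the set $J_a(t)$ increases with $t$. For an eigenvalue $\lambda$, call $\ln(\lambda/(1-\lambda))\in[-\infty,\infty]$ its logit. Let $c(u,t)$ be the number of logits greater than $u$, and put
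$$\Omega(t)=\int_{-\omega}^{\omega}c(u,t)\,du.$$
While $J_a$ is constant, $\xi$ is proportional to $\exp(t)$ on $J_a$ and constant elsewhere. Each finite logit then decreases at rate 2, so $\Omega'=-2m_a$ almost everywhere. When an index enters $J_a$, the form gains a positive semidefinite term of rank at most one. By interlacing, $\Omega$ increases by at most $2\omega$. Since $\Omega(0)\le2\omega|J_a(0)|$ and $\Omega\ge0$, it follows that
$$\int_0^tm_a(t')\,dt'\le\omega|J_a(t)|.$$
For an exponential variable, $\mathrm E\,m_a(t_a)=\beta\,\mathrm E\int_0^{t_a}m_a(t')\,dt'$. This proves (11).

By (11), $\mathrm E\sum_am_a\le\beta\omega n\le n/(4\ell^2)$. The probability that some $t_a$ is at least $G/4$ is at most $(n+1)n^{-3}$. We may therefore fix an outcome with
$$\sum_am_a\le n/\ell^2,\qquad t_a<G/4\ \text{ for all }a.$$
Then $x\le\xi\le\Gamma^{5/4}x$. By Lemma 3.1, the logarithmic range of $\xi$ is $O(r_{\max}\ell G\ln n)$, which is assertion 2. Comparison with $v^0$ shows that $J_a\subseteq S_a$ for $a\ge1$, so $|J_a|\le\ell$. Since $\gamma_r\ge\Gamma^{1/2}$, every index of $J_0\cap I$ is heavy.

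Let $K_a$ be spanned by the eigenvectors of the $a$th form whose eigenvalues are at least $1-\epsilon^2$. Then (4) holds. The $a$th form has rank at most $|J_a|$, and the eigenvalues of all the forms sum to $\dim K$. Hence
$$\dim K\le\sum_a\dim K_a+\sum_am_a+n\epsilon^2.$$
As $n\epsilon^2<1$, the defect is at most $\sum_am_a\le n/\ell^2$.

It remains to bound $\dim K_0$. Suppose that $g=h/\xi\in K_0$, that $h\in W$, and that $h$ vanishes at the heavy indices. Then $|g|_I\le\epsilon\|g\|$ by (4), and $|g|_{I^c}\le\Gamma^{-3/4}|g|_I$ by (5). Thus $\|g\|\le\sqrt n\,\epsilon\|g\|$, and $g=0$. Therefore $\dim K_0\le\dim V-\dim W+n/\ell$. □

## 4 Counting the vertices of a split problem

A splitting is only approximate, and its error may be much larger than the determinants we have to bound. A direct perturbation argument is therefore not available. We count vertices instead.

**Theorem 4.1** *Let $n\ge10$, let $K\subseteq R^n$ be a subspace, and let $Q=(x^0+K)\cap R^n_+$, where $e\le x^0\le2ne$. Let $\ell\ge1$ be an integer and let $H\ge2^\ell n^{10}$. Assume that*

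1. *the zero set of every vertex of $Q$ is a cobasis of $K$;*
2. *for each $j$, the logarithms of the positive $j$th components of the vertices lie in at most $H$ unit intervals;*
3. *$K$ has an $(\ell,\epsilon)$-splitting with $\epsilon=H^{-160}$ and defect $d_*$.*

*Put $d=\dim K_0+d_*$. Then the zero set $N$ of some vertex satisfies*
$$|h|_\infty\le n^{14d}H^{4d_*+3}\,|h|_N\qquad\text{for all }h\in K. \tag{12}$$

We need a lemma that selects a few coordinates to describe a vertex.

**Lemma 4.1** *Let $\phi_i$ be finitely many linear forms on a $d$-dimensional Euclidean space, and let $z_i\ge0$. Suppose that the forms indexed by $\Sigma=\{i:z_i=0\}$ are a basis. For a set $X$ of $d$ indices, let $\Delta(X)$ be the absolute determinant of its forms, and assume $\Delta(X)\le\exp(q)\Delta(\Sigma)$ for all $X$. For every $R>1$ there is a set $C\supseteq\Sigma$, with $|C\setminus\Sigma|\le4q/\ln R$, such that for all $u$ and all $\alpha,\nu\ge0$,*
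$$|\phi_j(u)|\le\alpha z_j+\nu\ \ (j\in C)\quad\Longrightarrow\quad|\phi_i(u)|\le2d^2(\alpha z_i+R^3\nu)\ \text{ for all }i.$$

**Proof:** We may assume $d\ge1$. Start with the basis $\Sigma$ and scan the other indices in order of increasing $z_i$. If $\phi_i$ has a coefficient larger than $R$ in absolute value with respect to the current basis, exchange it for the corresponding member and record $i$. Each exchange multiplies the determinant by more than $R$, so at most $q/\ln R$ indices are recorded. Let $C'$ consist of these indices and $\Sigma$. Every $\phi_i$ is a combination, with coefficients at most $R$ in absolute value, of $d$ forms $\phi_j$ with $j\in C'$ and $z_j\le z_i$.

For each integer $w$, let $X_w$ be a maximum-volume basis among the forms with $z_i\le R^w$, and put $\Delta_w=\Delta(X_w)$. Choose a maximum-volume basis from the family
$$\{\phi_i/z_i:R^w<z_i\le R^{w+1}\}\ \cup\ \{R^{1-w}\phi_j:j\in X_{w-2}\}.$$
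Let $C_w$ index its members from the first set. Its absolute determinant is at most $\Delta_{w+1}R^{(1-w)d-|C_w|}$ and at least $\Delta_{w-2}R^{(1-w)d}$. Hence
$$\sum_w|C_w|\ln R\le\sum_w\ln(\Delta_{w+1}/\Delta_{w-2})\le3q.$$
Put $C=C'\cup\bigcup_wC_w$.

The implication is clear for $i\in\Sigma$. Let $R^w<z_i\le R^{w+1}$, and assume the stated bounds on $C$. For $j\in X_{w-2}$, the property of $C'$ gives $|\phi_j(u)|\le dR(\alpha R^{w-2}+\nu)$. Expanding $\phi_i/z_i$ in the basis chosen for $w$, we get
$$|\phi_i(u)|/z_i\le d(\alpha+R^{-w}\nu)+d^2(\alpha+R^{2-w}\nu).$$
Multiplication by $z_i\le R^{w+1}$ gives the result. □

**Proof of Theorem 4.1:** Put
$$Y=3n^2,\qquad\delta=2^{-\ell}/(2n^3),\qquad R=H^{50}.$$
Note that $4nY/\delta\le H$. In this proof the index $a$ ranges over the blocks with $a\ge1$ and $K_a\ne\{0\}$.

*Step 1: a family of cost vectors.* Let $K^s=\sum_aK_a$. Let $K_*$ be the orthogonal complement of $K_0+K^s$ in $K$, and put $K^c=K_0\oplus K_*$. By the near-orthogonality noted after Definition 2.1, $K$ is the direct sum of $K^c$ and the $K_a$, with $\dim K_*=d_*$ and $\dim K^c=d$. Moreover, the norms of the components of any $h\in K$ sum to at most $n\|h\|$.

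Consider linear forms $\lambda(h)=e^Th+\eta(h)$ on $K$, where the restrictions of $\eta$ to $K^c$ and to each $K_a$ have norm at most $n^{-2}$. Then $\|\eta\|\le1/n$. So $\lambda(h)=g^Th$ for some $g$ with $e/2\le g\le3e/2$, and $g^Tx$ attains its minimum on $Q$ at a vertex $z$. If $N$ is the zero set of $z$, LP duality gives $y\ge0$, supported on $N$, with $\lambda(h)=y^Th$ on $K$. Taking $h=x^0-z$ shows that
$$e^Ty\le y^Tx^0=g^T(x^0-z)\le Y. \tag{13}$$

We now fix the restriction of $\eta$ to each $K_a$. We require that $\lambda|_{K_a}$ have distance at least $\delta$ from every proper subspace of the dual of $K_a$ that is spanned by coordinate forms $h\mapsto h_i$, $i\in J_a$. There are at most $2^\ell$ such subspaces. Each excludes a fraction at most $n\delta/n^{-2}=2^{-\ell-1}$ of the admissible ball, so such a choice exists.

The restriction $\eta^c$ of $\eta$ to $K^c$ remains free in its ball. Call a vertex a *candidate* if it is optimal for at least one such $\eta^c$.

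*Step 2: bases for the blocks.* For each candidate $z$, fix one $\eta^c$ for which it is optimal, and the corresponding $y$. Among the nonnegative representations of the form $h\mapsto\sum_{i\in N\cap J_a}y_ih_i$ on $K_a$ by these same coordinate forms, take a basic one with least coefficient sum. This gives $B_a\subseteq N\cap J_a$, whose forms are independent on $K_a$, and numbers $\bar y_i\ge0$ with $\sum_{i\in B_a}\bar y_i\le Y$. By (4) and (13),
$$\Big|\lambda(h)-\sum_{i\in B_a}\bar y_ih_i\Big|\le Y\epsilon\|h\|\qquad(h\in K_a). \tag{14}$$
Since $Y\epsilon\le\delta/2$, the choice in Step 1 forces $B_a$ to be a cobasis of $K_a$.

Let $h^i\in K_a$ equal 1 at $i\in B_a$ and 0 on $B_a\setminus\{i\}$. The distance of the represented form from the span of the forms in $B_a\setminus\{i\}$ is $\bar y_i/\|h^i\|$, and this is at least $\delta/2$. As $\|h^i\|\ge1$, we obtain
$$\bar y_i\ge\delta/2,\qquad\|h^i\|\le2Y/\delta. \tag{15}$$

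Put $\bar B=\bigcup_aB_a$. For $p=\sum_ap^a\in K^s$, with $p^a\in K_a$, write $\pi(p)=\sum_a\|p^a\|$. By (4),
$$|p_i-p_i^a|\le\epsilon\pi(p)\quad(i\in J_a),\qquad|p_i|\le\epsilon\pi(p)\quad(i\in J_0). \tag{16}$$
By (15) and (16), $\pi(p)\le(2nY/\delta)(|p|_{\bar B}+\epsilon\pi(p))$. Hence
$$\pi(p)\le H|p|_{\bar B}. \tag{17}$$
In particular, $\bar B$ is a cobasis of $K^s$.

*Step 3: the determinant of a candidate.* For $u\in K^c$, let $F(u)$ be the unique vector in $u+K^s$ that vanishes on $\bar B$. Put $\phi_i(u)=F(u)_i$ and $\Sigma=N\setminus\bar B$. Since $N$ is a cobasis of $K$, the $d$ forms indexed by $\Sigma$ are a basis of the dual of $K^c$.

By (17) and (4), $\|F(u)\|\le2H\|u\|$ on $K^c$, and $\|F(u)-u\|\le H\epsilon\|u\|$ on $K_0$. Hadamard's inequality gives
$$\Delta(X)\le\bar\Delta:=2^dH^{d_*}$$
for every set $X$ of $d$ indices. Define $q=q(z)\ge0$ by $\Delta(\Sigma)=\exp(-q)\bar\Delta$.

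Let $t=|\Sigma\setminus J_0|$. The vectors of $K_0$ that vanish on $\Sigma\cap J_0$ form a subspace of dimension at least $t-d_*$. On it, $\|F(u)_\Sigma\|\le2H\epsilon\|u\|$. If $t\ge d_*$, Hadamard's inequality therefore gives $\Delta(\Sigma)\le\bar\Delta(H\epsilon)^{t-d_*}$. In all cases,
$$|\Sigma\setminus J_0|\le d_*+q/\ln R. \tag{18}$$

*Step 4: a short description determines the candidate.* Apply Lemma 4.1 to the forms $\phi_i$ and the numbers $z_i$, $i\notin\bar B$, to obtain a set $C$. Divide each unit interval of assumption 2 into $\lceil2H^2\rceil$ equal pieces. The *record* of $z$ consists of

- the set $\Sigma$;
- each $j\in C\setminus\Sigma$, together with a piece containing $\ln z_j$;
- the set $B_a$ for each block $J_a$ that meets $C$.

We claim that two candidates $z$ and $z'$ with the same record are equal. Use primes for the objects belonging to $z'$. Write
$$z'-z=f+p,\qquad f=F(u),\quad p\in K^s,$$
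and put $\pi=\pi(p)$ and $M=|f|_{\bar B'}$. Then $p_i=z_i'$ for $i\in B_a$, and $p_i=-z_i-f_i$ for $i\in B_a'$.

Both candidates have the same $\lambda|_{K_a}$. Evaluate $\lambda(p^a)$ by (14) for each of them, and use (16). This gives
$$\sum_{i\in B_a}\bar y_iz_i'+\sum_{i\in B_a'}\bar y_i'z_i\le Y(M+4\epsilon\pi).$$
By (15), both $|z'|_{\bar B}$ and $|z|_{\bar B'}$ are at most $(H/2)(M+4\epsilon\pi)$. Together with (17), this yields
$$\pi\le H^2M,\qquad|z|_{\bar B'}\le HM. \tag{19}$$

Now let $j\in C$. If $j$ belongs to a block $J_a$, then $B_a=B_a'$, so $p$ vanishes on $B_a$. By (15) and (16), $\|p^a\|\le H\epsilon\pi$ and $|p_j|\le2H\epsilon\pi$. For any other $j\in C$, (4) gives $|p_j|\le\epsilon\pi$. Equality of the records also gives $|z_j'-z_j|\le H^{-2}z_j$. Thus
$$|\phi_j(u)|=|f_j|\le H^{-2}z_j+2H^3\epsilon M\qquad(j\in C).$$

Suppose $M>0$, and let $i\in\bar B'$ satisfy $|f_i|=M$. Then $i\notin\bar B$, and Lemma 4.1 and (19) imply
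$$M\le2n^2\big(H^{-1}+2R^3H^3\epsilon\big)M<M.$$
This is impossible, so $M=0$. By (19), $p=0$. Hence $z'-z$ vanishes on $\bar B\cup\Sigma=N$, and $z'=z$.

*Step 5: counting.* Let $w$ be a positive integer, and consider the candidates with $q<w$. There are at most $n^d$ choices of $\Sigma$. The second part of the record is a list of length at most $4w/\ln R$. Each position has at most $H^4$ possibilities, including a blank. By (18), the third part involves at most $d_*+5w/\ln R$ blocks, each with at most $2^\ell\le H$ possibilities. The number of these candidates is therefore at most
$$n^dH^{d_*+21w/\ln R}\le n^dH^{d_*}\exp(w/2). \tag{20}$$

Whenever a given candidate is optimal, its multipliers satisfy (13) and
$$\lambda(F(u))=\sum_{j\in\Sigma}y_j\phi_j(u)\qquad(u\in K^c).$$
The left side equals $\eta^c(u)$ plus a form that does not depend on $\eta^c$. So the values of $\eta^c$ for which this candidate is optimal lie in a parallelepiped of volume $Y^d\Delta(\Sigma)$. These parallelepipeds cover a $d$-dimensional ball of radius $n^{-2}$, whose volume is at least $n^{-3d}$.

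Let $q_0$ be the least value of $q$ among the candidates. Group the candidates by $w=\lfloor q\rfloor+1$ and apply (20). We obtain
$$1\le(6n^6)^dH^{2d_*}\sum_{w>q_0}\exp(1-w/2)\le7\,(6n^6)^dH^{2d_*}\exp(-q_0/2).$$
Hence $\exp(q_0)\le49\,n^{14d}H^{4d_*}$.

Take a candidate attaining $q_0$, and write any $h\in K$ as $F(u)+p$ with $p\in K^s$. By (17), $\|p\|\le H|h|_N$, so $|\phi_j(u)|\le(1+H)|h|_N$ for $j\in\Sigma$. By Cramer's rule, every $\phi_i$ has coefficients at most $\exp(q_0)$ in absolute value in the basis indexed by $\Sigma$. Thus $|h|_\infty\le H^2\exp(q_0)|h|_N$, which implies (12). □

## 5 Feasible bases, optimal bases and preconditioning

We can now prove the main result.

**Theorem 5.1** *Let $A$ be a rational $m\times n$ matrix of rank $m\ge1$ and bit size at most $L$, where $L\ge\max(n,2)$. Let $\tilde x>0$ be real, and put $b=A\tilde x$. Then there is a basis $B$ with $B^{-1}b\ge0$ and*
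$$\kappa(B,\tilde x)\le n\exp\big(O((m^{5/6}+\ln^5L)\ln^3(m+1))\big).$$

**Proof:** Assume first that $n\le2m$. Put
$$\ell=\big\lceil\max\big(n^{1/6},\,6\ln(n+1),\,\ln L\big)\big\rceil.$$
If $n$ is bounded by an absolute constant or $\ell>\sqrt n$, the assertion follows from Lemma 2.1 and (3). We exclude these cases.

There are finitely many bases, so every basis feasible for a right-hand side sufficiently close to $b$ is feasible for $b$; compare [1, Lemma 3.1]. Replace $\tilde x$ by a sufficiently close generic vector, and $b$ by its image under $A$. This changes $\kappa$ by a factor of at most 4 and makes all basic solutions nondegenerate.

By Lemma 2.2, we can choose $H\ge2^\ell n^{10}$, with $\ln H=O(\ell)$, that bounds the number of intervals in that lemma. Apply Theorem 3.1 in $R^{n+1}$, with $\epsilon=H^{-160}$, to
$$V=\{(x/\tilde x,\theta):Ax=\theta b\},\qquad K=\{(h/\tilde x,0):Ah=0\}.$$
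Divide $\xi$ and $x^*$ by the last component of $x^*$, and delete the last coordinate. In the variables $x_j/(\tilde x_j\xi_j)$, the feasible region contains the point $x^0=x^*/\xi$, and $e\le x^0\le(n+2)e$. Scaling a coordinate only translates the logarithms of its values. All assumptions of Theorem 4.1 therefore hold, with
$$d=O((n/\ell)\ln n),\qquad d_*\le(n+1)/\ell^2.$$
We obtain a feasible basis for which the logarithm of the factor in (12) is $O((n/\ell)\ln^2n+\ell)$. Undoing the scaling by $\xi$ adds $O(\ell^5\ln^3n)$. By (3),
$$\ln\kappa(B,\tilde x)=O\big((n/\ell)\ln^2n+\ell^5\ln^3n\big)=O\big((n^{5/6}+\ln^5L)\ln^3n\big).$$
This proves the theorem for $n\le2m$.

For general $n$, put $\hat a_j=\tilde x_ja_j$, and let $B_0$ be a maximum-volume basis among these columns. The problem
$$\min\Big\{e^Tx:\ \sum_jx_j\hat a_j=b-\tfrac12\sum_{j\in B_0}\hat a_j,\ x\ge0\Big\}$$
has value at most $n$. Take a basic optimal solution and add $1/2$ to its components in $B_0$. The resulting vector $\hat x$ satisfies $\sum_j\hat x_j\hat a_j=b$ and has at most $2m$ positive components. All its components are at most $n+1$, and those in $B_0$ are at least $1/2$.

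Apply the first case to the columns of $A$ in the support of $\hat x$, with the positive solution $(\tilde x_j\hat x_j)$. Let $B$ be the feasible basis and $\kappa'$ the bound obtained. Each $\hat a_j$ with $j\in B_0$ has coefficients at most $2(n+1)\kappa'$ in absolute value with respect to $\{\hat a_i:i\in B\}$. Every other column has coefficients in $[-1,1]$ with respect to $B_0$. Hence $\kappa(B,\tilde x)\le2m(n+1)\kappa'$. □

Applying the theorem to both optimal faces gives an optimal basis. For $n\ge2$, let $\kappa_*$ denote a bound of the form
$$\kappa_*=\exp\big(O((n^{5/6}+\ln^5L)\ln^3n)\big).$$

**Corollary 5.1** *Let $(\tilde x,\tilde y,\tilde s)$ be a strictly complementary solution of (2). Put $P=\{j:\tilde x_j>0\}$ and $Z=\{j:\tilde s_j>0\}$. There is an optimal basis $B$ whose tableau $T=B^{-1}A$ satisfies, for $i\in B$,*
$$|T_{ij}|\le\kappa_*\,\tilde x_i/\tilde x_j\quad(i,j\in P),\qquad|T_{ij}|\le\kappa_*\,\tilde s_j/\tilde s_i\quad(i,j\in Z),$$
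*and $T_{ij}=0$ for $i\in Z$, $j\in P$.*

**Proof:** Apply Theorem 5.1 to $A_Px_P=b$, after deleting redundant rows. This gives a feasible basis $B_P\subseteq P$ of the column space of $A_P$ that satisfies the first bound.

The dual optimal slacks form the polyhedron $(\tilde s_Z+K_Z)\cap R^Z_+$, where
$$K_Z=\{A_Z^Ty:A_P^Ty=0\}.$$
This subspace has dimension $m-\operatorname{rank}A_P$ and is the null space of a rational matrix of size $L^{O(1)}$. Theorem 5.1 gives a cobasis $B_Z$ of $K_Z$ on which some dual optimal slack vanishes. It also gives $|h_j|\le\kappa_*\tilde s_j/\tilde s_i$ for each $h\in K_Z$ that equals 1 at $i\in B_Z$ and 0 on the rest of $B_Z$. If either system has no equations, the corresponding statement is trivial.

Put $B=B_P\cup B_Z$, which has $m$ elements. If $B^Ty=0$, then $A_P^Ty=0$, and $A_Z^Ty\in K_Z$ vanishes on $B_Z$. Hence $A^Ty=0$ and $y=0$, so $B$ is a basis. It is primal and dual feasible by construction. For $i\in B_Z$, row $i$ of $T$ vanishes on $P$, and its restriction to $Z$ is the vector $h$ just described. □

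No assumption is made on $b$ or $c$. The corollary therefore applies both to the original problem and to the approximate problem that Andersen and Ye [1] construct at any iterate.

Finally, for $x,s>0$ let $D=\operatorname{diag}(\sqrt{x_j/s_j})$. The normal matrix preconditioned by $B$ is
$$M_B(x,s)=(BD_B)^{-1}AD^2A^T(BD_B)^{-T}.$$

**Corollary 5.2** *Suppose that both problems in (2) are strictly feasible, and let $(x(\mu),s(\mu))$ be the central path. There is an optimal basis $B$ such that the spectral condition number satisfies*
$$\limsup_{\mu\to0}\ \operatorname{cond}M_B(x(\mu),s(\mu))\le1+n^2\kappa_*^2.$$

**Proof:** The central path converges to a strictly complementary solution [16]. Choose $B$ for this solution by Corollary 5.1, and let $N$ be its complement. Then $M_B=I+FF^T$, where
$$F_{ij}=T_{ij}D_{jj}/D_{ii}\qquad(i\in B,\ j\in N).$$
On the path, $D_{jj}=x_j/\sqrt\mu=\sqrt\mu/s_j$. The entries with $i,j\in P$ or $i,j\in Z$ therefore have limits of absolute value at most $\kappa_*$. The entries with $i\in P$, $j\in Z$ tend to zero, and the remaining entries are zero. Hence $\limsup\|F\|\le n\kappa_*$. □

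## 6 Conclusions

We asked how well conditioned the best optimal basis of an LP problem must be, when it is measured in the scaling supplied by an interior solution. For rational matrices of bit size at most $\exp(m^{1/6})$, some exactly feasible basis has scaled tableau entries at most $n\exp(O(m^{5/6}\ln^3(m+1)))$, whatever the right-hand side and the interior solution. Thus the exponential bound of the volume argument is not the true order. A corresponding bound, in terms of $n$, holds for an optimal basis used as a preconditioner in the limit along the central path.

The result is structural. The bound is too large to be of direct numerical use, and we do not know how far the exponent $5/6$ can be lowered. The proof chooses lifts with smallest traces and bases of maximum volume, so it does not by itself give a polynomial-time procedure. It would be interesting to find a purification procedure that attains a subexponential bound, and to remove the term $\ln^5L$ so that the theorem covers arbitrary real matrices.
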